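# Explicit transient probabilities for Mittag–Leffler queues with separate arrival and service orders

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a single-server queue whose inter-arrival and service times are Mittag–Leffler distributed, with orders $\alpha,\beta$ and rates $\lambda,\mu$. A third order $\gamma$, with $\alpha,\beta\le\gamma\le1$, governs the dependence between arrivals and services. The choice $\alpha=\beta=\gamma$ is the fractional M/M/1 queue of Cahoy, Polito and Phoha, and $\gamma=1$ is the GI/GI/1 queue with independent Mittag–Leffler times. For all these orders, all rates and every initial queue length, with arrivals and service starting afresh at time zero, we express the state probabilities as everywhere convergent power series in $t^\alpha$ and $t^\beta$. The coefficients are explicit sums of products of gamma ratios, and the formula extends to matrix Mittag–Leffler times. For $\alpha,\beta<\gamma$ we also find the long-time limits. In particular, if $\alpha=\beta<\gamma$, the probability that the server is busy tends to an explicit constant strictly between $0$ and $\min(1,\lambda/\mu)$.

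## 1 Introduction

Few queues have a transient distribution that can be written down. The M/M/1 queue is one of them, and Cahoy, Polito and Phoha [9, Theorem 2.4] showed that it remains so when the time derivative in its governing equations is replaced by a Caputo derivative of order $\alpha$. Their process is a classical queue run on an inverse stable clock, and their formula comes from integrating the classical solution against the law of that clock. Later work has treated catastrophes [3, 10], Erlang service [4] and other non-local operators [8]. In each case a single memory operator is applied to a Markov chain, so arrivals and services have the same order.

Queues with two different orders were introduced by Butt, Georgiou and Scalas [7]. Ascione and Caputo [2] compare five Mittag–Leffler queues through their scaling limits. Their first model is the queue of [9], and their fifth is the ordinary GI/GI/1 queue with independent Mittag–Leffler inter-arrival and service times. To our knowledge the state probabilities of the latter have not been computed. There is no underlying Markovian solution to integrate, and for orders below one neither of the two Laplace transforms is rational.

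Our purpose is to obtain explicit state probabilities for a family with three orders that contains both of these queues. The reduction of a GI/GI/1 queue to a Wiener–Hopf factorization is classical (Pollaczek [14], Spitzer [15]; see also [5]), and we use it in the projection form of Wendel [16] and Kingman [12]. We work on the unit circle, as in the Laguerre transform of Keilson and Nunn [11], and use the standard inversion of Toeplitz operators [6]. What we add is the explicit factorization and the return to the time domain. Both rest on the fact that the function to be factorized becomes

$$1+\lambda s^{-\alpha}(1+\zeta^{-1})^{\alpha/\gamma}+\mu s^{-\beta}(1+\zeta)^{\beta/\gamma},\qquad|\zeta|=1 .$$

Every term in the expansion of its logarithm is a power of $s$ times a function whose Fourier coefficients are gamma ratios.

Section 2 constructs the process and derives its Laplace transform and its mean. It then gives our main result, Theorem 2.3, which is the explicit form of the state probabilities for all admissible orders and rates. Section 3 deals with the long-time behavior when $\alpha,\beta<\gamma$, where the geometric steady state of [9] is lost. Section 4 works out an example.

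## 2 Results for a process with three orders related to M/M/1 queues

A positive random variable has the Mittag–Leffler law $\mathrm{ML}(\alpha,\lambda)$, $\alpha\in(0,1]$, if its Laplace transform is $\lambda/(\lambda+s^\alpha)$, $\Re s>0$. All powers and logarithms are principal. Fix $\lambda,\mu>0$, an integer $i\ge0$, and orders

$$0<\alpha,\beta\le\gamma\le1,\qquad \sigma=\alpha/\gamma,\qquad\tau=\beta/\gamma. \tag{2.1}$$

Let $U_1,U_2,\dots$ be $\mathrm{ML}(\sigma,\lambda)$ and $S_1,S_2,\dots$ be $\mathrm{ML}(\tau,\mu)$, all independent. Put $T_0=D_0=0$, $T_m=U_1+\dots+U_m$, and

$$D_n=S_1+\dots+S_n\quad(n\le i),\qquad D_{i+m}=\max(D_{i+m-1},T_m)+S_{i+m}\quad(m\ge1). \tag{2.2}$$

These are the arrival and departure epochs of a first-come first-served queue with $i$ initial customers. Its length is

$$Q(t)=i+\#\{m\ge1:T_m\le t\}-\#\{n\ge1:D_n\le t\}.$$

Let $V^\gamma$ be an independent subordinator with $\mathbb Ee^{-sV^\gamma(t)}=e^{-ts^\gamma}$, and let $E^\gamma(t)=\inf\{u:V^\gamma(u)>t\}$. We study

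$$N(t)=Q(E^\gamma(t)),\qquad p_{ik}(t)=\Pr\{N(t)=k\},\qquad F_{ik}(t)=\Pr\{N(t)\le k\}. \tag{2.3}$$

The arrival and departure epochs of $N$ are almost surely $V^\gamma(T_m)$ and $V^\gamma(D_n)$. Its inter-arrival times are increments of $V^\gamma$ over disjoint intervals of lengths $U_m$, so they are i.i.d. $\mathrm{ML}(\alpha,\lambda)$. For the same reason its service times are i.i.d. $\mathrm{ML}(\beta,\mu)$. Thus $\gamma$ affects only the dependence between the two sequences. For $\gamma=1$ they are independent. For $\alpha=\beta=\gamma$ the process $Q$ is the M/M/1 queue, and $p_{ik}$ are the state probabilities of the fractional M/M/1 queue by [9, Theorem 2.2].

We write $\hat f(s)=s\int_0^\infty e^{-st}f(t)\,\mathrm dt$, the mean of $f$ at an independent exponential time of rate $s$. At such a time $E^\gamma$ is exponential of rate $s^\gamma$. Hence the transforms for $N$ at $s$ are those for $Q$ at $s^\gamma$.

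We need some notation for functions of $\zeta=e^{\mathrm i\theta}$, $|\theta|<\pi$. Let $\langle f\rangle=\frac1{2\pi}\int_{-\pi}^\pi f\,\mathrm d\theta$. Let $\Pi$ be the orthogonal projection of $L^2$ onto $H^2$, the closed span of $1,\zeta,\zeta^2,\dots$. A bounded function is of *plus type* if its Fourier coefficients of negative index vanish, and of *minus type* if those of positive index vanish. For $f$ of minus type and $g\in L^2$,

$$\Pi(f\,\Pi g)=\Pi(fg),\qquad\langle f\,\Pi g\rangle=\langle fg\rangle. \tag{2.4}$$

For $s>0$ set $x=\lambda s^{-\alpha}$, $y=\mu s^{-\beta}$, and

$$X=x(1+\zeta^{-1})^\sigma,\quad Y=y(1+\zeta)^\tau,\quad a=\frac X{1+X},\quad b=\frac Y{1+Y},\quad\varphi=1+X+Y. \tag{2.5}$$

We have $\Re X\ge0$ for $|\zeta|\ge1$ and $\Re Y\ge0$ for $|\zeta|\le1$. So $X,a$ are of minus type and $Y,b$ are of plus type. Since $\Re\varphi\ge1$, the Toeplitz operator $g\mapsto\Pi(\varphi g)$ on $H^2$ is coercive, hence invertible. We call its inverse $R$ and put $r=R1$.

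**Theorem 2.1.** *Let $i,k\ge0$ and $h_n=(i+n-k)^+$. For every $s>0$,*

$$\hat F_{ik}(s)=\big\langle a^k\,R[(1+Y)b^i]\big\rangle+\sum_{n=0}^{k-1}\big\langle(1-a)a^nb^{h_n}\big\rangle. \tag{2.6}$$

*In particular,*

$$1-\hat F_{0k}(s)=x\langle a^kr\rangle. \tag{2.7}$$

*Proof.* Replacing $s$ by $s^\gamma$ turns $\lambda s^{-\sigma}$ and $\mu s^{-\tau}$ into $x$ and $y$. We may therefore assume $\gamma=1$ and $N=Q$. For numbers $T,D\ge0$ define

$$\mathcal E(T,D)=\exp\Big(-s\,\frac{\zeta T+D}{1+\zeta}\Big)=e^{-sT}\exp\Big(-\frac{s(D-T)}{1+\zeta}\Big)=e^{-sD}\exp\Big(-\frac{s(T-D)}{1+\zeta^{-1}}\Big).$$

On the circle its modulus is $e^{-s(T+D)/2}$. If $D\ge T$, it is bounded and holomorphic in $|\zeta|<1$, with value $e^{-sD}$ at $0$. If $D\le T$, it is bounded and holomorphic in $|\zeta|>1$, with value $e^{-sT}=\mathcal E(T,T)$ at infinity. In both cases

$$\Pi\,\mathcal E(T,D)=\mathcal E\big(T,\max(T,D)\big),\qquad\langle\mathcal E(T,D)\rangle=e^{-s\max(T,D)}. \tag{2.8}$$

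Moreover $\mathcal E(T+T',D+D')=\mathcal E(T,D)\,\mathcal E(T',D')$, $\mathbb E\,\mathcal E(U_1,0)=a$ and $\mathbb E\,\mathcal E(0,S_1)=b$. Expectation commutes with $\Pi$, by Fubini's theorem applied to each Fourier coefficient.

Let $\psi_m=\mathbb E\,\mathcal E(T_m,D_{i+m})$. From (2.2) and (2.8) we get $\psi_0=b^i$ and $\psi_m=b\,\Pi(a\psi_{m-1})$. Since $|\psi_m|\le(\mathbb Ee^{-sU_1/2})^m$, the sum $\psi=\sum_{m\ge0}\psi_m$ converges uniformly. It is of plus type and satisfies

$$\psi=b^i+b\,\Pi(a\psi).$$

Put $\chi=\Pi((1-a)\psi)$. Then $\Pi(a\psi)=\psi-\chi$, so $(1-b)\psi+b\chi=b^i$, that is, $\psi+Y\chi=(1+Y)b^i$. By (2.4) we also have $\Pi((1+X)\chi)=\psi$. Therefore $\Pi(\varphi\chi)=(1+Y)b^i$, and

$$\chi=R[(1+Y)b^i].$$

On the event $\{T_n\le t<T_{n+1}\}$ we have $Q(t)\le k$ exactly when $D_{h_n}\le t$. Consequently

$$\hat F_{ik}(s)=\sum_{n\ge0}\mathbb E\Big[e^{-s\max(T_n,D_{h_n})}-e^{-s\max(T_{n+1},D_{h_n})}\Big]. \tag{2.9}$$

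If $n<k$, then $h_n\le i$ and $D_{h_n}$ is independent of the arrivals. By (2.8) the $n$th term of (2.9) is $\langle(1-a)a^nb^{h_n}\rangle$. If $n=k+m$ with $m\ge0$, then $h_n=i+m$, and $(T_m,D_{i+m})$ is independent of $U_{m+1},U_{m+2},\dots$. The term is then $\langle(1-a)a^k\psi_m\rangle$. By (2.4) these last terms add up to $\langle a^k\chi\rangle$, which proves (2.6).

Finally, $\Pi\varphi=1+x+Y$ gives $R[1+Y]=1-xr$. For $i=0$ the finite sum in (2.6) equals $1-\langle a^k\rangle$, and (2.7) follows. ∎

The mean is determined by the probability of an empty queue, as it is for a single order [9, Theorem 2.3].

**Theorem 2.2.** *Let $J^\beta f(t)=\frac1{\Gamma(\beta)}\int_0^t(t-u)^{\beta-1}f(u)\,\mathrm du$. Then*

$$\mathbb EN(t)=i+\frac{\lambda t^\alpha}{\Gamma(1+\alpha)}-\mu J^\beta[1-p_{i0}](t). \tag{2.10}$$

*Proof.* In computing transforms we may again take $\gamma=1$. The mean number of arrivals has transform $\sum_{m\ge1}\mathbb Ee^{-sT_m}=x$.

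The $n$th service starts at time $D_n-S_n$, which is independent of $S_n$, and $\mathbb Ee^{-sS_n}=y/(1+y)$. Let $Z=\sum_{n\ge1}\mathbb Ee^{-s(D_n-S_n)}\le i+x$. The mean number of departures has transform $Zy/(1+y)$. The server is busy on the disjoint intervals $[D_n-S_n,D_n)$, so $1-\hat p_{i0}=Z/(1+y)$.

Hence the transform of $\mathbb EN(t)$ is $i+x-y(1-\hat p_{i0})$. The two sides of (2.10) are right-continuous and have the same transform. ∎

We now invert (2.6). For real $u,v$ with $u+v>-1$ and $n\in\mathbb Z$, Cauchy's beta integral [13, (5.12.5)] states that

$$G_n(u,v):=\big\langle\zeta^{-n}(1+\zeta^{-1})^u(1+\zeta)^v\big\rangle=\frac{\Gamma(u+v+1)}{\Gamma(u+n+1)\,\Gamma(v-n+1)}, \tag{2.11}$$

where $1/\Gamma$ vanishes at the poles of $\Gamma$. For integers $j,l\ge0$, not both zero, put

$$\kappa_{jl}=(-1)^{j+l}\,\frac{(j+l-1)!}{j!\,l!}.$$

For integers $j,l,m,n\ge0$ define

$$W^{jl}_{mn}=\sum_{d=0}^{j+l}\frac1{d!}\sum\ \prod_{e=1}^d\kappa_{j_el_e}\,G_{n_e}(\sigma j_e,\tau l_e). \tag{2.12}$$

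The inner sum runs over sequences of integer triples $(j_e,l_e,n_e)_{e=1}^d$ such that

$$j_e,l_e\ge0,\quad j_e+l_e\ge1,\quad\sum_e j_e=j,\quad\sum_e l_e=l,\quad\sum_e n_e=m-n,\quad\sum_e n_e^+\le m .$$

There are finitely many such sequences. The empty one gives $W^{00}_{mn}=\delta_{mn}$. Below, $\binom um=u(u-1)\cdots(u-m+1)/m!$ for integers $m\ge0$, and $\binom um=0$ for $m<0$.

**Theorem 2.3.** *For all orders satisfying (2.1), all $\lambda,\mu>0$, $i,k\ge0$ and $t\ge0$,*

$$p_{ik}(t)=\sum_{j,l\ge0}\big(C^{ik}_{jl}-C^{i,k-1}_{jl}\big)\,\frac{(\lambda t^\alpha)^j(\mu t^\beta)^l}{\Gamma(1+\alpha j+\beta l)}, \tag{2.13}$$

*where $C^{i,-1}_{jl}=0$ and, with $h_n=(i+n-k)^+$,*

$$\begin{aligned}C^{ik}_{jl}={}&\sum_{p=k}^j\sum_{q=i}^l\binom{-k}{p-k}\binom{1-i}{q-i}\sum_{m,n\ge0}\binom{\sigma p}m\binom{\tau q}n\,W^{j-p,\,l-q}_{mn}\\&+G_0(\sigma j,\tau l)\sum_{n=0}^{k-1}\binom{-n-1}{j-n}\binom{-h_n}{l-h_n}.\end{aligned} \tag{2.14}$$

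*All series converge absolutely, and $|C^{ik}_{jl}|\le7\cdot6^{j+l}$. In particular (2.13) converges uniformly in $i$, $k$ and bounded $t$.*

*Proof.* Regard $x,y$ in (2.5) as independent complex variables with $|x|,|y|\le1/6$. Let $\|\cdot\|$ be the sum of the moduli of the Fourier coefficients. This norm is submultiplicative and dominates the supremum norm.

For $0<u\le1$ we have $\sum_m|\binom um|=2$. Hence $\|X\|,\|Y\|\le1/3$ and $\|a\|,\|b\|\le1/2$. The operator $R$ is given by a Neumann series and has norm at most $3$. The right-hand side of (2.6) is therefore a holomorphic function $\mathcal F(x,y)$ near this bidisc, and on the bidisc

$$|\mathcal F|\le3\cdot\tfrac43+\tfrac32\sum_{n\ge0}2^{-n}=7 .$$

We show that its Taylor coefficients are the numbers (2.14). The bound on $C^{ik}_{jl}$ then follows from Cauchy's inequalities.

Expanding the logarithm gives $-\log\varphi=\sum_{j+l\ge1}\kappa_{jl}X^jY^l$. By (2.11),

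$$-\log\varphi=\sum_{n\in\mathbb Z}\ell_n\zeta^n,\qquad\ell_n=\sum_{j+l\ge1}\kappa_{jl}\,G_n(\sigma j,\tau l)\,x^jy^l. \tag{2.15}$$

The sum of the moduli of all terms, over $j,l,n$, is at most $-\log(1-2/3)$. This justifies the rearrangements below.

Put $\Phi_+=\exp\sum_{n\ge0}\ell_n\zeta^n$ and $\Phi_-=\exp\sum_{n<0}\ell_n\zeta^n$. Then $\Phi_+$ is of plus type, $\Phi_-$ and $1/\Phi_-$ are of minus type, and $\varphi\Phi_+=1/\Phi_-$. By (2.4), $\Pi\big(\varphi\Phi_+\Pi(\Phi_-g)\big)=g$ for $g\in H^2$. Thus

$$Rg=\Phi_+\,\Pi(\Phi_-g),\qquad r=\Phi_+. \tag{2.16}$$

Write $\Phi_+=\sum_pc^+_p\zeta^p$ and $\Phi_-=\sum_qc^-_q\zeta^{-q}$. By (2.16), $\langle\zeta^{-m}R\zeta^n\rangle$ is the sum of $c_p^+c_q^-$ over $p,q\ge0$ with $p-q=m-n$ and $p\le m$. The product $c_p^+c_q^-$ is the coefficient of $u^pv^q$ in $\exp\sum_{n}\ell_nu^{n^+}v^{n^-}$, so

$$c_p^+c_q^-=\sum_{d\ge0}\frac1{d!}\sum_{\substack{n_1^++\dots+n_d^+=p\\ n_1^-+\dots+n_d^-=q}}\ell_{n_1}\cdots\ell_{n_d}.$$

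Inserting (2.15) and summing over the admissible $p,q$, we obtain

$$\langle\zeta^{-m}R\zeta^n\rangle=\sum_{j,l\ge0}W^{jl}_{mn}x^jy^l,\qquad\sum_{j,l\ge0}|W^{jl}_{mn}|\,6^{-j-l}\le3. \tag{2.17}$$

The binomial theorem gives

$$a^k=\sum_{p\ge k}\binom{-k}{p-k}x^p\sum_{m\ge0}\binom{\sigma p}m\zeta^{-m},\qquad(1+Y)b^i=\sum_{q\ge i}\binom{1-i}{q-i}y^q\sum_{n\ge0}\binom{\tau q}n\zeta^n,$$

and both double series converge absolutely. Together with (2.17), they show that the first term of (2.6) contributes the first line of (2.14), and that the sum over $m,n$ there converges absolutely.

Similarly,

$$(1-a)a^n=\sum_j\binom{-n-1}{j-n}X^j,\qquad b^h=\sum_l\binom{-h}{l-h}Y^l,\qquad\langle X^jY^l\rangle=G_0(\sigma j,\tau l)\,x^jy^l .$$

This yields the second line of (2.14).

By Theorem 2.1, for all sufficiently large $s$,

$$\int_0^\infty e^{-st}F_{ik}(t)\,\mathrm dt=\sum_{j,l\ge0}C^{ik}_{jl}\lambda^j\mu^ls^{-1-\alpha j-\beta l}.$$

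The series $\sum_{j,l}C^{ik}_{jl}(\lambda t^\alpha)^j(\mu t^\beta)^l/\Gamma(1+\alpha j+\beta l)$ converges absolutely and locally uniformly, since the gamma factor grows faster than any exponential in $j+l$. When $x,y<1/6$, Fubini's theorem shows that it has the same Laplace transform as $F_{ik}$. As $F_{ik}$ is right-continuous, the two functions coincide. Taking $F_{ik}-F_{i,k-1}$ gives (2.13). ∎

**Remark 2.1.** If $\alpha=\gamma$, each coefficient (2.14) is a finite sum. Indeed $\sigma=1$ forces $m\le p$, and $W^{jl}_{mn}=0$ for $n>m+j$ by (2.11). The same holds symmetrically if $\beta=\gamma$.

For a queue that starts empty, the probability that the server is busy has a simpler form, whatever the orders.

**Theorem 2.4.** *Under (2.1), for every $s>0$,*

$$\int_0^\infty e^{-st}\big(1-p_{00}(t)\big)\,\mathrm dt=\frac\lambda{s^{1+\alpha}}\exp\Big\{-\frac1\pi\int_0^\pi\log\Big|1+\frac\lambda{s^\alpha}(1+e^{-\mathrm i\theta})^\sigma+\frac\mu{s^\beta}(1+e^{\mathrm i\theta})^\tau\Big|\,\mathrm d\theta\Big\}. \tag{2.18}$$

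*For every $t\ge0$,*

$$1-p_{00}(t)=\sum_{j,l\ge0}(-1)^{j+l}K_{jl}\,\frac{(\lambda t^\alpha)^{j+1}(\mu t^\beta)^l}{\Gamma(1+\alpha(j+1)+\beta l)}, \tag{2.19}$$

*where $K_{00}=1$ and*

$$(j+l)K_{jl}=\sum_{\substack{0\le p\le j,\ 0\le q\le l\\ p+q\ge1}}\binom{p+q}p\frac{\Gamma(1+\sigma p+\tau q)}{\Gamma(1+\sigma p)\,\Gamma(1+\tau q)}\,K_{j-p,\,l-q}. \tag{2.20}$$

*Proof.* For large $s$, (2.7) and (2.16) give $1-\hat p_{00}=xe^{\ell_0}=x\exp(-\langle\log\varphi\rangle)$. Both sides are real-analytic in $s>0$, because $\Re\varphi\ge1$. So the identity holds for all $s>0$. Since $\varphi(\bar\zeta)=\overline{\varphi(\zeta)}$, this is (2.18).

Write $e^{\ell_0}=\sum K_{jl}(-x)^j(-y)^l$. Applying $x\partial_x+y\partial_y$ and using (2.15) gives (2.20). By (2.17), $|K_{jl}|=|W^{jl}_{00}|\le3\cdot6^{j+l}$. We may thus invert term by term, as in the preceding proof. ∎

The exponential structure of (2.18) is that of Spitzer's identity [15], or equivalently of Szegő's geometric mean in Toeplitz theory [6].

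**Remark 2.2.** For $\alpha=\beta=\gamma$, (2.13) is the power series of the probabilities found in [9, Theorem 2.4]. The condition $\lambda\ne\mu$ used in that derivation is not needed here.

The agreement can also be seen on the transforms. In this case $\varphi=w^{-1}(1+yw\zeta)(1+xw\zeta^{-1})$, where $w$ is the smaller root of $w=(1-xw)(1-yw)$. As in (2.16), $\langle Rg\rangle=w\,g(-xw)$ for $g\in H^2$. The number $z=yw$ is the root called $a_2(s)$ in [9], and $Y=z/(1-z)$ at $\zeta=-xw$. So (2.6) becomes

$$\hat p_{i0}(s)=\frac{s^\alpha z^{i+1}}{\mu(1-z)},$$

which is the expression obtained in the proof of [9, Theorem 2.1]. Lagrange inversion of the equation for $w$ shows that the $K_{jl}$ reduce to the Narayana numbers $\frac1{j+l+1}\binom{j+l+1}j\binom{j+l+1}l$.

The method also applies to times made of several Mittag–Leffler phases. We write $[u^p]$ for the extraction of a Taylor coefficient.

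**Theorem 2.5.** *In the construction (2.1)–(2.3), let $U_m$ and $S_n$ have Laplace transforms $f(\lambda s^{-\sigma})$ and $g(\mu s^{-\tau})$, where $f,g$ are rational functions vanishing at $0$. Define $W^{jl}_{mn}$ by (2.12), with*

$$\kappa_{jl}=-[u^jv^l]\log\Big(1+\frac{f(u)}{1-f(u)}+\frac{g(v)}{1-g(v)}\Big).$$

*Then (2.13) holds for all $t\ge0$, with absolutely convergent series and*

$$\begin{aligned}C^{ik}_{jl}={}&\sum_{p=0}^j\sum_{q=0}^l\big([u^p]f^k\big)\Big([v^q]\frac{g^i}{1-g}\Big)\sum_{m,n\ge0}\binom{\sigma p}m\binom{\tau q}nW^{j-p,\,l-q}_{mn}\\&+G_0(\sigma j,\tau l)\sum_{n=0}^{k-1}\big([u^j](1-f)f^n\big)\big([v^l]g^{h_n}\big).\end{aligned}$$

*Proof.* Keep $X,Y$ as in (2.5), and now put

$$a=f(X),\quad b=g(Y),\quad X^*=\frac a{1-a},\quad Y^*=\frac b{1-b},\quad\varphi=1+X^*+Y^* .$$

We again have $\mathbb E\,\mathcal E(U_1,0)=a$ and $\mathbb E\,\mathcal E(0,S_1)=b$. Choose $\varepsilon>0$ so that $\sum_p|[u^p]f|(2\varepsilon)^p\le1/4$, and likewise for $g$.

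For $|x|,|y|\le\varepsilon$, the functions $a,X^*$ are of minus type, the functions $b,Y^*$ are of plus type, and $\|X^*\|,\|Y^*\|\le1/3$. In particular $R$ exists. The derivation of (2.6) used nothing else, so (2.6) holds for large $s$ with $Y^*$ in place of $Y$.

The bound $1/3$ also holds for the sum of the norms of the terms when $X^*$ and $Y^*$ are expanded in powers of $X$ and $Y$. Moreover $-\log\varphi=\sum\kappa_{jl}X^jY^l$ with the new $\kappa_{jl}$. Hence (2.15)–(2.17) hold with $\varepsilon$ in place of $1/6$.

Expanding $a^k$, $(1+Y^*)b^i=b^i/(1-b)$, $(1-a)a^n$ and $b^{h_n}$ in powers of $X$ and $Y$ gives the stated coefficients. They are bounded by $7\varepsilon^{-j-l}$, and the inversion is as before. ∎

This class contains the matrix Mittag–Leffler laws of [1]. The choice $\sigma=\tau=1$, $f(u)=u/(1+u)$, $g(v)=(dv/(1+dv))^d$ gives the number of customers in the fractional Erlang queue with $d$ phases of [4].

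## 3 Long-time behavior for arrival and service orders smaller than $\gamma$

Throughout this section $\alpha,\beta<\gamma$, so that $\nu=\max(\sigma,\tau)<1$. This covers the independent Mittag–Leffler queue whenever $\alpha,\beta<1$. We return to the notation (2.5) and put $\rho=\lambda/\mu$. Fix $\vartheta\in(\pi/2,\pi)$ with $\nu(\vartheta+\pi/2)<\pi$, and let $\Sigma=\{s\ne0:|\arg s|<\vartheta\}$. Constants $C$ may depend on the parameters and on $i,k$, but not on $s$ or $\zeta$.

We begin with a standard inversion argument.

**Lemma 3.1.** *Let $p>-1$, and let $f$ be right-continuous with an absolutely convergent Laplace transform for $s>0$. Suppose that $s^p\hat f(s)$ extends to a bounded holomorphic function on $\Sigma$ which tends to $L$ as $s\to0$. Then $t^{-p}f(t)\to L/\Gamma(1+p)$ as $t\to\infty$.*

*Proof.* Fix $\vartheta'\in(\pi/2,\vartheta)$. Let $H_\varepsilon$ be the boundary of $\{|z|>\varepsilon,\ |\arg z|<\vartheta'\}$, oriented from the lower to the upper half-plane. The integral $\frac1{2\pi\mathrm i}\int_{H_\varepsilon}e^{zt}\hat f(z)\,\mathrm dz/z$ is continuous in $t>0$ and independent of $\varepsilon$.

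Since $p>-1$, Fubini's theorem and Cauchy's formula show that its Laplace transform is $\hat f(s)/s$ for $s>\varepsilon$. So the integral equals $f(t)$. Taking $\varepsilon=1/t$,

$$t^{-p}f(t)=\frac1{2\pi\mathrm i}\int_{H_1}e^ww^{-p-1}\,(w/t)^p\hat f(w/t)\,\mathrm dw .$$

The claim follows from dominated convergence and Hankel's formula for $1/\Gamma$. ∎

Next we continue (2.6) to $\Sigma$. Extend $R$ to $L^2$ by $R=R\Pi$, and put $\omega=1+|X|+|Y|$.

**Lemma 3.2.** *There is $c>0$ such that, for each $s\in\Sigma$, some number $\eta$ of modulus one satisfies*

$$\Re(\eta Z)\ge c|Z|\qquad\text{for }Z=1,\ X(\zeta),\ Y(\zeta)\text{ and all }|\zeta|=1. \tag{3.1}$$

*The operator $R$ and the right-hand side of (2.6) are holomorphic in $s\in\Sigma$. For bounded $f,g$,*

$$\langle|f\,Rg|\rangle\le c^{-1}\big\langle|f|^2/\omega\big\rangle^{1/2}\big\langle|g|^2/\omega\big\rangle^{1/2},\qquad\langle1/\omega\rangle\le\frac C{1+|x|+|y|}. \tag{3.2}$$

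*Finally, the first identity being one between Taylor series in $\zeta$,*

$$xr=\exp\Big(-\sum_{n\ge0}\big\langle\zeta^{-n}\log(\varphi/X)\big\rangle\,\zeta^n\Big),\qquad y\langle r\rangle=\exp\big(-\langle\log(\varphi/Y)\rangle\big). \tag{3.3}$$

*Proof.* Let $I$ be the smallest interval containing $0$ and $-\gamma\arg s\pm\pi/2$. Its length is at most $\vartheta+\pi/2$. We have

$$\arg X=\sigma(-\gamma\arg s-\theta/2),\qquad\arg Y=\tau(-\gamma\arg s+\theta/2).$$

So the arguments of $1,X,Y$ lie in $\nu I$. This proves (3.1) with $c=\cos\big(\nu(\vartheta+\pi/2)/2\big)$. In particular,

$$|a|,|b|\le C,\qquad|1-a|\le\frac C{1+|X|},\qquad\Re(\eta\varphi)\ge c\,\omega. \tag{3.4}$$

The Toeplitz operator is thus invertible for $s\in\Sigma$. It is holomorphic in $s$, and so are its inverse and the functions $a,b$.

For $h=Rg$ we have $\langle\varphi|h|^2\rangle=\langle g\bar h\rangle$. Hence

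$$c\langle\omega|h|^2\rangle\le\langle|g|^2/\omega\rangle^{1/2}\langle\omega|h|^2\rangle^{1/2}.$$

Another use of the Cauchy–Schwarz inequality gives the first bound in (3.2). The second holds because $1/\omega\le\min(1,1/|X|,1/|Y|)$ and $|1+\zeta|^{-\nu}$ is integrable.

For large $s$, (2.16) says that the Taylor series of $r$ is $\exp(-\sum_{n\ge0}\langle\zeta^{-n}\log\varphi\rangle\zeta^n)$. Each Taylor coefficient on either side is holomorphic in $\Sigma$, so the identity persists there. Since $\arg\varphi\in\nu I$,

$$\log\varphi=\log(\varphi/X)+\log x+\sigma\log(1+\zeta^{-1})=\log(\varphi/Y)+\log y+\tau\log(1+\zeta).$$

The function $\log(1+\zeta^{-1})$ has no Fourier coefficients of non-negative index, and $\langle\log(1+\zeta)\rangle=0$. This gives (3.3). ∎

**Theorem 3.1.** *Let $\alpha,\beta<\gamma$ and $i\ge0$. As $t\to\infty$, $p_{ik}(t)\to0$ for every $k\ge1$. The probability of an empty queue behaves as follows.*

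*(a) If $\alpha<\beta$, then*

$$1-p_{i0}(t)\sim\frac{\rho\,t^{\alpha-\beta}}{\Gamma(1+\alpha-\beta)}.$$

*(b) If $\alpha=\beta$, then*

$$1-p_{i0}(t)\to B_\sigma(\rho):=\exp\Big\{-\frac1{\pi\sigma}\int_0^{\pi\sigma}\log\big|1+\rho^{-1}e^{\mathrm i\theta}\big|\,\mathrm d\theta\Big\}. \tag{3.5}$$

*(c) If $\alpha>\beta$, then*

$$p_{i0}(t)\sim\frac{\Gamma(1+\tau-\sigma)}{\Gamma(1-\sigma)\,\Gamma(1+\tau)}\cdot\frac{t^{\beta-\alpha}}{\rho\,\Gamma(1+\beta-\alpha)}.$$

*Proof.* Since $(1+Y)(1-b^i)=\sum_{q<i}b^q$, formula (2.6) gives

$$\hat F_{0k}-\hat F_{ik}=\Big\langle a^kR\Big[\sum_{q<i}b^q\Big]\Big\rangle+\sum_{n<k}\big\langle(1-a)a^n(1-b^{h_n})\big\rangle. \tag{3.6}$$

By (3.2) and (3.4), the first term has modulus at most $C/(1+|x|+|y|)$. The second is bounded on $\Sigma$, and it tends to $0$ as $s\to0$ by dominated convergence. From (2.7) and (3.2),

$$|\hat F_{0k}-\hat F_{00}|=|x\langle(1-a^k)r\rangle|\le C\big\langle|1-a|^2\,|1+\zeta|^{-\sigma}\big\rangle^{1/2},$$

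which is also bounded and tends to $0$. Lemma 3.1 with $p=0$ yields $F_{ik}(t)-p_{00}(t)\to0$ for every $k$. Hence $p_{ik}(t)\to0$ for $k\ge1$.

For $k=0$ only the first term of (3.6) is present. As $|\alpha-\beta|<\max(\alpha,\beta)$, Lemma 3.1 with $p=-|\alpha-\beta|$ shows that $p_{00}(t)-p_{i0}(t)=o(t^{-|\alpha-\beta|})$. It therefore suffices to treat $i=0$. Then $1-\hat p_{00}=x\langle r\rangle$, and both $x\langle r\rangle$ and $y\langle r\rangle$ are bounded on $\Sigma$ by (3.2).

(a) As $s\to0$, $\varphi/Y\to1$ pointwise. For $|s|\le1$ we have $c\le|\varphi/Y|\le C|1+\zeta|^{-\tau}$, so $\log(\varphi/Y)$ has an integrable majorant. By (3.3), $y\langle r\rangle\to1$. Since $s^{\alpha-\beta}(1-\hat p_{00})=\rho\,y\langle r\rangle$, Lemma 3.1 applies with $p=\alpha-\beta$ and $L=\rho$.

(b) Here $\varphi/X=1+\rho^{-1}e^{\mathrm i\sigma\theta}+1/X$, and $c\le|\varphi/X|\le C|1+\zeta|^{-\sigma}$ for $|s|\le1$. By dominated convergence, as $s\to0$,

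$$\big\langle\zeta^{-n}\log(\varphi/X)\big\rangle\to d_n:=\frac1{2\pi}\int_{-\pi}^\pi e^{-\mathrm in\theta}\log\big(1+\rho^{-1}e^{\mathrm i\sigma\theta}\big)\,\mathrm d\theta. \tag{3.7}$$

So $x\langle r\rangle\to e^{-d_0}=B_\sigma(\rho)$, and Lemma 3.1 applies with $p=0$.

(c) Put $Z=(1+Y)/X$, so that $\hat p_{00}=1-\exp(-\langle\log(1+Z)\rangle)$. By (3.1), $|1+uZ|\ge c$ for $0\le u\le1$, whence $|\log(1+Z)|\le|Z|/c$.

As $s\to0$ we have, pointwise, $Z\to0$ and $(x/y)Z\to(1+\zeta^{-1})^{-\sigma}(1+\zeta)^\tau$. For $|s|\le1$, $|(x/y)Z|\le C|1+\zeta|^{-\sigma}$. Dominated convergence and (2.11) give

$$\rho\,s^{\beta-\alpha}\hat p_{00}=(x/y)\,\hat p_{00}\to G_0(-\sigma,\tau).$$

The same estimates bound the left-hand side for $|s|\le1$. For $|s|\ge1$ it is bounded because $\hat p_{00}$ is. Lemma 3.1 with $p=\beta-\alpha$ finishes the proof. ∎

**Remark 3.1.** The integrand in (3.5) is strictly decreasing on $(0,\pi)$. By Jensen's formula its mean over that interval is $\log\max(1,1/\rho)$. Hence $0<B_\sigma(\rho)<\min(1,\rho)$, and $B_\sigma(\rho)$ increases to $\min(1,\rho)$ as $\sigma\uparrow1$. This limit is the utilization of the classical queue and of the queue of [9]. For $\alpha=\beta<\gamma$, Theorem 2.2 gives

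$$\mathbb EN(t)\sim\big(\lambda-\mu B_\sigma(\rho)\big)\frac{t^\alpha}{\Gamma(1+\alpha)},$$

and the constant is positive at every load.

In case (b) a mass $B_\sigma(\rho)$ escapes to infinity. Scaling limits for $\gamma=1$ are studied in [2]. The next result describes the limit law at a single time through explicit moments.

**Theorem 3.2.** *Let $\alpha=\beta<\gamma$ and $i=0$. With $d_n$ as in (3.7), define $r_q^*$ by $\sum_{q\ge0}r^*_q\zeta^q=\exp(-\sum_{n\ge0}d_n\zeta^n)$. As $t\to\infty$, $N(t)/(\lambda t^\alpha)$ converges in distribution, and with all its moments, to the unique law whose $n$th moment is*

$$\frac{n!}{\Gamma(1+\alpha n)}\sum_{q\ge0}\binom{\sigma n}qr_q^*,\qquad n\ge1. \tag{3.8}$$

*Proof.* Let $f_n(t)=\mathbb E\binom{N(t)}n=\sum_k\binom k{n-1}\Pr\{N(t)>k\}$. This function is finite and right-continuous, because $N$ is dominated by a renewal counting process. For $s>0$ we have $\sup|a|<1$, so (2.7) gives

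$$\hat f_n=x\big\langle a^{n-1}(1-a)^{-n}r\big\rangle=x\big\langle X^{n-1}(1+X)r\big\rangle .$$

Writing $r_q$ for the Taylor coefficients of $r$, we obtain the holomorphic extension to $\Sigma$

$$x^{-n}\hat f_n=\sum_{q\ge0}\binom{\sigma(n-1)}qr_q+\sum_{q\ge0}\binom{\sigma n}q\,xr_q .$$

By (3.2), $|r_q|\le\langle|r|\rangle\le C/(1+|x|)$ uniformly in $q$. By (3.3) and (3.7), $xr_q\to r^*_q$ as $s\to0$. Also $\sum_q|\binom{\sigma n}q|\le2^n$. Thus $x^{-n}\hat f_n$ is bounded on $\Sigma$ and tends to the sum in (3.8).

Lemma 3.1 with $p=\alpha n$ shows that the rescaled factorial moments converge to (3.8), and hence so do the rescaled moments. The numbers (3.8) are at most $C2^nn!$, so they determine a unique law, and the method of moments applies. ∎

## 4 Application

We compare two queues that start empty and whose inter-arrival and service times are all $\mathrm{ML}(1/2,1)$. Thus $\alpha=\beta=1/2$ and $\lambda=\mu=1$ in both, and only $\gamma$ differs. By Theorem 2.4,

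$$1-p_{00}(t)=\sum_{n\ge0}(-1)^nK_n\frac{t^{(n+1)/2}}{\Gamma\big((n+3)/2\big)},\qquad K_n=\sum_{j+l=n}K_{jl}.$$

The recursion (2.20) gives the coefficients in the following table, where $\mathrm G=0.9159\ldots$ is Catalan's constant.

| Queue | $K_0$ | $K_1$ | $K_2$ | $K_3$ | $\lim_{t\to\infty}(1-p_{00}(t))$ |
|---|---|---|---|---|---|
| Fractional M/M/1, $\gamma=1/2$ | $1$ | $2$ | $5$ | $14$ | $1$ |
| Independent times, $\gamma=1$ | $1$ | $2$ | $3+4/\pi$ | $7+8/\pi$ | $e^{-2\mathrm G/\pi}\approx0.558$ |

The first limit holds because the critical M/M/1 queue is null recurrent and $E^\gamma(t)\to\infty$. The second is (3.5) with $\sigma=1/2$ and $\rho=1$, since $\int_0^{\pi/2}\log|1+e^{\mathrm i\theta}|\,\mathrm d\theta=\mathrm G$.

The two busy probabilities agree through the term of order $t$ as $t\to0$. In the long run the first queue is empty with probability tending to zero. The second is empty with probability close to $0.442$, although its mean length grows like $2(1-e^{-2\mathrm G/\pi})\sqrt{t/\pi}$.

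## References

[1] H. Albrecher, M. Bladt, M. Bladt. Matrix Mittag–Leffler distributions and modeling heavy-tailed risks. *Extremes* 23 (2020).

[2] G. Ascione, L. Caputo. Scaling limits for some Mittag-Leffler queues. arXiv:2602.16521 (2026).

[3] G. Ascione, N. Leonenko, E. Pirozzi. Fractional queues with catastrophes and their transient behaviour. *Mathematics* 6 (2018).

[4] G. Ascione, N. Leonenko, E. Pirozzi. Fractional Erlang queues. *Stochastic Process. Appl.* 130 (2020); arXiv:1812.10773.

[5] D. Bertsimas, J. Keilson, D. Nakazato, H. Zhang. Transient and busy period analysis of the GI/G/1 queue as a Hilbert factorization problem. *J. Appl. Probab.* 28 (1991).

[6] A. Böttcher, B. Silbermann. *Introduction to Large Truncated Toeplitz Matrices*. Springer, 1999.

[7] J. Butt, N. Georgiou, E. Scalas. Queuing models with Mittag-Leffler inter-event times. *Fract. Calc. Appl. Anal.* 26 (2023); arXiv:2211.13127.

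[8] M. S. Çadırcı. A fractional M/M/1 queue governed by stretched non-local time operators. arXiv:2602.01366 (2026).

[9] D. O. Cahoy, F. Polito, V. Phoha. Transient behavior of fractional queues and related processes. *Methodol. Comput. Appl. Probab.* 17 (2015); arXiv:1303.6695.

[10] K. K. Kataria, R. B. Pote. On time-changed birth-death processes with catastrophes. arXiv:2602.07500 (2026).

[11] J. Keilson, W. R. Nunn. Laguerre transformation as a tool for the numerical solution of integral equations of convolution type. *Appl. Math. Comput.* 5 (1979).

[12] J. F. C. Kingman. On the algebra of queues. *J. Appl. Probab.* 3 (1966).

[13] F. W. J. Olver et al. (eds.). *NIST Handbook of Mathematical Functions*. Cambridge University Press, 2010.

[14] F. Pollaczek. *Problèmes stochastiques posés par le phénomène de formation d'une queue d'attente à un guichet et par des phénomènes apparentés*. Gauthier-Villars, 1957.

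[15] F. Spitzer. A combinatorial lemma and its application to probability theory. *Trans. Amer. Math. Soc.* 82 (1956).

[16] J. G. Wendel. Spitzer's formula: a short proof. *Proc. Amer. Math. Soc.* 9 (1958).
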